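\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\probas}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\kll}[2]{\mathrm{KL}(#1,#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

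\title{The price of confidence in relative entropy for arbitrary estimators, and the reverse hypercontractivity of subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a distribution on $d$ classes in relative entropy.
Over the full simplex, requiring a guarantee with probability $1-\delta$ is known to add a term of order $\log(d)\log(1/\delta)/n$ to the minimax risk.
We show that the same additive term suffices for every estimator and every distribution.
Given an arbitrary estimator, we construct another one, using a slightly larger sample, whose loss is at most the $\delta$-quantile of the original loss plus this term, with probability $1-\delta$.
No convexity, entropy or stability condition is needed, and the additive term is optimal.
It follows that in every statistical model on a finite alphabet, bounds on the expected minimax risk imply both upper and lower bounds that hold with high probability.
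We also obtain optimal versions of the result for confidence-independent estimators and for general sample spaces.
The proofs rest on a new reverse hypercontractive inequality for the thinning of Poisson processes.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,X_2,\dots$ be independent observations from an unknown distribution $P=(p_1,\dots,p_d)$ on $[d]=\{1,\dots,d\}$.
The loss of an estimator $\wh P_m=\Phi(X_1,\dots,X_m)$ is the relative entropy $\kll{P}{\wh P_m}=\sum_j p_j\log(p_j/\wh p_j)$.
We describe the distribution of this loss through its quantiles
\begin{equation}\label{eq:quantile}
r_\alpha(P,\wh P_m)=\min\Big\{r\in[0,+\infty]:\P_P\big(\kll{P}{\wh P_m}\leq r\big)\geq\alpha\Big\},\qquad \alpha\in(0,1).
\end{equation}
For small $\delta$, the quantile $r_{1-\delta}$ is the accuracy that the estimator guarantees, while $r_\delta$ is an accuracy that it may only reach on a lucky sample.

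\paragraph{The price of confidence on the simplex.}
When nothing is known about $P$ and $n\geq d$, the best expected loss from $n$ observations is of order $d/n$.
Mourtada~\cite{mourtada} proved that the best uniform bound on $r_{1-\delta}$ is of order
\begin{equation}\label{eq:simplex}
\frac dn+\frac{\log(d)\log(1/\delta)}{n}.
\end{equation}
Two further results of~\cite{mourtada} have the same shape.
For sparse distributions, the high-probability bound is the in-expectation bound plus the second term of~\eqref{eq:simplex}.
For the missing mass, it is the expectation at a constant fraction of the sample size plus $\log(1/\delta)/n$, up to constants.
In each case, the complexity of the problem and the confidence level contribute separate terms.
The same paper proves minimax lower bounds that hold with probability exponentially close to one, and suggests that such bounds matter well beyond the simplex.

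\paragraph{Structured problems.}
These results are obtained by analyzing explicit estimators class by class.
Large alphabets, however, usually come with structure: a class may be a sentence or a configuration of a graphical model.
The relevant models are then non-convex, and the estimators are complicated.
Often, all that is known about them is a bound in expectation.

The classical way to raise the confidence of a procedure about which nothing else is known is to run it on $\log(1/\delta)$ disjoint blocks of the sample and to combine the outputs~\cite{ny,hklw,hs}.
This divides the sample size by $\log(1/\delta)$.
Hence it multiplies a parametric rate by $\log(1/\delta)$, and cannot explain~\eqref{eq:simplex}.

\paragraph{Main questions.}
We ask whether the phenomena found in~\cite{mourtada} are instances of a general law.
\begin{enumerate}
\item Can \emph{every} estimator be modified so that, at \emph{every} distribution, its typical accuracy is achieved with probability $1-\delta$, up to the additive term $\log(d)\log(1/\delta)/n$?
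\item Does \emph{every} minimax lower bound, in \emph{every} model, hold with overwhelming probability?
\end{enumerate}
Both questions are answered by one inequality.
For every estimator $\wh P_m$, we construct an estimator $\wt P_{2m}$ such that
\begin{equation}\label{eq:informal}
r_{1-\delta}(P,\wt P_{2m})\leq r_\delta(P,\wh P_m)+C\,\frac{\log(d)\log(1/\delta)}{m}\qquad\text{for all }P,
\end{equation}
where $C$ is a universal constant.
The factor $2$ in the sample size can be replaced by any number larger than $1$, at the expense of $C$.

\subsection{Existing guarantees}

\paragraph{The simplex.}
Tail bounds for the Laplace estimator were obtained in~\cite{bgpv,hjw,css}, and bounds for other estimators in~\cite{hzc,hoe}.
The optimal rate~\eqref{eq:simplex} is due to~\cite{mourtada}.
That paper also shows that estimators which do not depend on $\delta$ must pay a deviation term $\log(1/\delta)\log\log(1/\delta)/n$.

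\paragraph{Finite dictionaries.}
Compton, Lugosi, Mourtada, Qian and Zhivotovskiy~\cite{ratio} consider $M$ arbitrary densities on a general space.
They obtain the optimal rate $\log(M)\log(1/\delta)/n$ when $P$ is one of them, and the rate~\eqref{eq:simplex} with $M$ in place of $d$ when $P$ is a mixture of them.
Their proof for mixtures uses local entropy bounds and a covering theorem for finite-dimensional convex sets.

\paragraph{Conversions under additional assumptions.}
Van der Hoeven, Zhivotovskiy and Cesa-Bianchi~\cite{hzc} turn regret bounds for sequential prediction into risk bounds with an additive deviation term.
Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy~\cite{acsz} do the same with leave-one-out bounds in realizable learning.
Both start from an inequality that holds for every admissible sequence of observations.
We are not aware of an earlier conversion with an additive deviation term of order $1/n$ that assumes only a bound in expectation or in probability.

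\subsection{Paper outline}

Section~\ref{sec:boost} contains the main result (Theorem~\ref{thm:main}), its confidence-independent version (Theorem~\ref{thm:indep}) and a matching lower bound.
Section~\ref{sec:minimax} derives the consequences for arbitrary models, and Section~\ref{sec:general} treats general sample spaces (Theorem~\ref{thm:general}).
Section~\ref{sec:resampling} presents the probabilistic results on which the proofs rest (Theorems~\ref{thm:resampling} and~\ref{thm:rhc}); they do not involve the loss function.
The proofs occupy Sections~\ref{sec:proof-upper} to~\ref{sec:proof-rhc}, and two elementary inequalities are deferred to Section~\ref{sec:technical}.

\subsection{Related work}

\paragraph{Reverse hypercontractivity.}
Reverse hypercontractive inequalities bound from below the probability that two correlated samples fall in two given sets.
They originate with Borell~\cite{borell}, and were extended to general product spaces by Mossel, Oleszkiewicz and Sen~\cite{mos}.
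Liu, van Handel and Verd\'u~\cite{lhv} used them to prove strong converses in information theory, sharpening the blowing-up method~\cite{agk}.
In these inequalities, a dimension-free exponent requires that a constant fraction of the observations be redrawn from $P$, which a statistician cannot do.
Our inequality only \emph{deletes} a constant fraction of the observations, and inserts a number of new ones that does not depend on $n$.

\paragraph{Other sources of the method.}
Trading a change of sampling rate for a dimension-free tail is also the idea of the concentration inequality of Alon et al.~\cite{alon}, which applies to monotone Lipschitz functions.
We make neither assumption.
Our proof follows the stochastic control approach to functional inequalities; see~\cite{lehec}, and~\cite{kl} for Poisson processes.
Subsampling has been used as a generic reduction between models of data corruption, with a cost depending on $\log d$, by Blanc and Valiant~\cite{bv}.
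The last step of our estimator is the aggregation rule of~\cite{hzc}.
As in~\cite{ratio}, we apply it to candidates that have first been localized and smoothed.
Minimax quantiles are studied in general in~\cite{mvs}.

\subsection{Notation}

We write $\probas_d$ for the set of distributions on $[d]$, where $d\geq2$, and $e_j$ for the point mass at $j$.
Estimators are deterministic functions of the sample.
The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\leq Cb$.

For $u,v\geq0$, let $D(u,v)=u\log(u/v)-u+v$, with the usual conventions at $0$.
The function $D(u,\cdot)$ decreases on $[0,u]$ and increases on $[u,\infty)$.
In addition, $D(u,v)\geq(\sqrt u-\sqrt v)^2$ and $D(u,v+w)\leq D(u,v)+w$ for $w\geq0$.
If $p$ is a probability density and $q\geq0$ has integral $Z\in(0,\infty)$, then
\begin{equation}\label{eq:normalize}
\int D(p,q)=\kll{p}{q/Z}+Z-1-\log Z\geq\kll{p}{q/Z}.
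\end{equation}

A \emph{configuration} is a finite multiset of points.
We write $|\xi|$ for its size, $\xi+\zeta$ for the union with multiplicities, and $\xi+x$ for the configuration obtained by adding the point $x$.

\section{Optimal guarantees for arbitrary estimators}\label{sec:boost}

In this section, $\wh P_m$ is any estimator based on $m\geq1$ observations.
We have $n\geq m+2$ observations at our disposal, and $\eps=1-m/n$ denotes the fraction of additional ones.

\subsection{Upper bound for confidence-dependent estimators}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
For every estimator $\wh P_m$ and every $\delta\in(0,e^{-1}]$, there is an estimator $\wt P_{n,\delta}$ such that, for every $P\in\probas_d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\kll{P}{\wt P_{n,\delta}}\leq r_\delta(P,\wh P_m)+12000\,\frac{\log(d)\log(1/\delta)}{\eps^2n}.
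\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof-main}.
The estimator is built in three steps.
First, we subsample the data and add a few pseudo-observations drawn uniformly from $[d]$.
Second, we run $\wh P_m$ on this artificial sample and smooth its output, which yields a random candidate.
Third, we use the law of this candidate as a prior, and aggregate on held-out data.
The difficulty is to show that the prior gives enough mass to good candidates, even when the observed sample is atypical.

By Markov's inequality,
\begin{equation}\label{eq:markov}
r_\delta(P,\wh P_m)\leq\frac{\E_P[\kll{P}{\wh P_m}]}{1-\delta},
\end{equation}
so Theorem~\ref{thm:main} applies to any bound in expectation.
Since~\eqref{eq:main} holds at each $P$ separately, it preserves distribution-dependent guarantees, such as adaptive rates, oracle inequalities under misspecification, or the competitive bounds of~\cite{os}.
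Since the factor in front of $r_\delta$ is $1$ and $\eps$ is arbitrary, it also preserves leading constants whenever the deviation term is of lower order.

The result is statistical and not computational: the construction averages over all artificial samples, and we do not know an efficient implementation.
We have not tried to optimize the dependence on $\eps$.

\subsection{Upper bound for confidence-independent estimators}

One estimator can serve all confidence levels, at a slightly higher price.

\begin{theorem}\label{thm:indep}
For every estimator $\wh P_m$, there is an estimator $\wt P_n$ such that, for every $P\in\probas_d$ and every $\delta\in(0,e^{-1}]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:indep}
\kll{P}{\wt P_n}\leq r_\delta(P,\wh P_m)+C\,\frac{\{\log d+\log\log(1/\delta)\}\log(1/\delta)}{\eps^2n}.
\end{equation}
In particular,
\begin{equation}\label{eq:expectation}
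\E_P[\kll{P}{\wt P_n}]\leq r_{1/e}(P,\wh P_m)+C\,\frac{\log d}{\eps^2n}.
\end{equation}
\end{theorem}

This theorem is proved in Section~\ref{sec:proof-indep}.
Note that~\eqref{eq:expectation} applies even when the expected loss of $\wh P_m$ is infinite.

\subsection{Lower bound}

The additive term of Theorem~\ref{thm:main} cannot be improved for fixed $\eps$.
This follows from the construction of~\cite[Lemma~1]{mourtada}, which we record in the form needed here.

\begin{proposition}\label{prop:lower}
Let $d\geq2$, $m\geq n/2$ and $\delta\in[e^{-n},e^{-6}]$.
Set $t=\log(1/\delta)/(4n)$ and $\F=\{(1-t)e_1+te_j:j\in[d]\}$.
There is an estimator $\wh P_m$ with $r_{1/2}(P,\wh P_m)=0$ for all $P\in\F$.
On the other hand, for every estimator $\wt P_n$, there is $P\in\F$ such that
\[
r_{1-\delta}(P,\wt P_n)\geq\frac{\log(d)\log(1/\delta)}{32\,n}.
\]
\end{proposition}

The term $\log\log(1/\delta)$ in Theorem~\ref{thm:indep} is necessary as well.
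Indeed, take for $\wh P_m$ the Laplace estimator, with $m=\lceil n/2\rceil$.
Then $\wt P_n$ has loss $O(d/n)$ with positive probability under every $P$.
By~\cite[Theorem~2]{mourtada}, any such estimator incurs a deviation term of order $\log(1/\delta)\log\log(1/\delta)/n$, provided that $n\geq d\geq4000$ and $e^{-n}<\delta<c$.

\section{Minimax guarantees for arbitrary models}\label{sec:minimax}

Let $\M$ be any nonempty subset of $\probas_d$.
Define its minimax risk and minimax quantiles by
\[
\ol R_n=\inf_{\wh P_n}\sup_{P\in\M}\E_P[\kll{P}{\wh P_n}],\qquad
R_n(\alpha)=\inf_{\wh P_n}\sup_{P\in\M}r_\alpha(P,\wh P_n).
\]
The corollaries of this section are proved in Section~\ref{sec:proof-cor}.

\subsection{High-probability upper bounds}

The minimax risk and all minimax quantiles of levels between $\delta$ and $1-\delta$ coincide, up to the deviation term and a small change in the sample size.

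\begin{corollary}\label{cor:minimax}
Let $n\geq m+4$, $\eps=1-m/n$ and $\delta\in(0,e^{-1}]$. Then
\[
\max\big\{R_n(1-\delta),\ol R_n\big\}\leq R_m(\delta)+C\,\frac{\log(d)\log(1/\delta)}{\eps^2n}
\qquad\text{and}\qquad R_m(\delta)\leq\frac{\ol R_m}{1-\delta}.
\]
\end{corollary}

Some models have a smaller deviation term.
But as soon as the model allows a rare class to be hidden anywhere in the alphabet, the high-probability problem reduces entirely to the problem in expectation.

\begin{corollary}\label{cor:two-sided}
Assume that $\M$ contains $(1-t)e_1+te_j$ for all $j\in[d]$ and $t\in[0,1/4]$.
Then, for $n\geq8$ and $\delta\in[e^{-n},e^{-6}]$,
\[
\ol R_{2n}+\frac{\log(d)\log(1/\delta)}{n}\lesssim R_n(1-\delta)\lesssim\ol R_{\lceil n/2\rceil}+\frac{\log(d)\log(1/\delta)}{n}.
\]
\end{corollary}

\paragraph{The simplex and sparse distributions.}
The Laplace estimator has expected loss at most $(d-1)/(m+1)$~\cite{catoni}.
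With this input, Theorems~\ref{thm:main} and~\ref{thm:indep} give back the optimal rates of~\cite[Theorems~1 and~3]{mourtada}, although for less explicit estimators.
In the same way, the in-expectation bound of~\cite[Proposition~2]{mourtada} yields high-probability bounds that adapt to sparsity.

\paragraph{Bayesian networks.}
As a non-convex example, let $\M$ consist of the distributions on $[a]^p$ that factorize along an unknown acyclic graph with in-degree at most $\Delta\geq1$, where $a,p\geq2$.
For each graph, estimate every conditional distribution by the Laplace rule on $m_1$ observations.
For the correct graph, the expected loss is at most $pa^{\Delta+1}/m_1$.
This follows from the chain rule and the bound $\E[1/(N+1)]\leq1/(m_1q)$ for $N$ binomial with parameters $(m_1,q)$.
There are at most $p^{p\Delta}$ graphs, so aggregating them by the progressive mixture rule~\cite{yb,catoni} on $m_1$ further observations adds at most $p\Delta\log(p)/m_1$.
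Theorem~\ref{thm:main} now provides an estimator such that, with probability at least $1-\delta$,
\[
\kll{P}{\wt P_{n,\delta}}\lesssim\frac{p\,\{a^{\Delta+1}+\Delta\log p+\log(a)\log(1/\delta)\}}{n}.
\]
The last term is optimal.
Indeed, $\M$ contains $(1-t)e_x+te_y$ for $x=(1,\dots,1)$ and each of the $a^{p-1}$ points $y$ with $y_1=2$, and the proof of Proposition~\ref{prop:lower} applies to this family.

\subsection{High-probability lower bounds}

Read in the other direction, Corollary~\ref{cor:minimax} answers our second question.

\begin{corollary}\label{cor:converse}
For every model $\M\subset\probas_d$, every $m\geq4$ and every estimator $\wh P_m$, there is $P\in\M$ such that
\[
\P_P\Big(\kll{P}{\wh P_m}>\frac{\ol R_{2m}}{2}\Big)\geq1-\exp\Big(1-c\,\frac{m\ol R_{2m}}{\log d}\Big).
\]
\end{corollary}

Thus a lower bound in expectation holds with overwhelming probability as soon as it is large compared with $\log(d)/m$, whatever the method by which it was proved.
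For distributions supported on $s\leq\min(m,\sqrt d)$ classes, the minimax risk is of order $s\log(d)/m$.
The exceptional probability is then $e^{1-cs}$, as in~\cite[Proposition~1]{mourtada}.

\begin{remark}[Optimality of the exponent]
Let $70\leq s\leq\min(m/2,\sqrt d)$ and $q=1/(4em)$.
Consider the distributions that give mass $q$ to each of $s-1$ unknown classes in $\{2,\dots,d\}$, and the remaining mass to the first class.
The proof of~\cite[Proposition~1]{mourtada} shows that $\ol R_{2m}\gtrsim s\log(d)/m$ for this model.
Yet with probability at least $(mq/2)^{s-1}(1-sq)^m\geq e^{-4s}$, all the rare classes appear among $m$ observations, and $P$ is identified exactly.
Hence the factor $\log d$ in Corollary~\ref{cor:converse} cannot be removed.
\end{remark}

\section{Extension to general sample spaces}\label{sec:general}

Let $\X$ be a standard Borel space with a known probability measure $\mu$.
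For $K\geq1$, let $\probas(\mu,K)$ be the set of distributions whose density with respect to $\mu$ is at most $K$.
Estimators are now densities with respect to $\mu$, jointly measurable in the sample and the argument.
Any class of densities with an integrable envelope lies in such a set: take for $K$ the integral of the envelope, and for $\mu$ its normalization.
The densities may vanish.

\begin{theorem}\label{thm:general}
Let $n\geq m+2$, $\eps=1-m/n$ and $\delta\in[e^{-n},e^{-1}]$.
For every estimator $\wh P_m$, there is an estimator $\wt P_{n,\delta}$ such that, for every $P\in\probas(\mu,K)$, with probability at least $1-\delta$,
\[
\kll{P}{\wt P_{n,\delta}}\leq r_\delta(P,\wh P_m)+C\,\frac{\log(1/\delta)}{\eps^2n}\log\Big(\frac{eKn}{\log(1/\delta)}\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-general}.
For instance, consider any uniformly bounded class of densities on a cube that can be estimated at rate $n^{-\beta}$ in expectation, with $\beta<1$.
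It can then be estimated at the same rate with probability $1-\exp(-n^{1-\beta}/\log n)$.

The logarithmic factor is optimal for every $K\geq2$.
To see this, apply Proposition~\ref{prop:lower} with $d=1+\lfloor2Kn/\log(1/\delta)\rfloor$.
If $\mu$ gives mass $1/2$ to the first class and is uniform on the others, then $\F\subset\probas(\mu,K)$.
In particular, without some form of domination there is no additive bound at all.
Specific models may of course do better: for mixtures of $M$ densities one can take $K=M$, and~\cite{ratio} shows that the dependence on $n$ inside the logarithm is then unnecessary.

\section{Reverse hypercontractivity of subsampling}\label{sec:resampling}

We now describe the resampling scheme behind the previous results.
On $\X=[d]$, the measure $\mu$ is taken to be uniform.

\begin{definition}[Smoothed subsample]\label{def:resample}
Let $1\leq m<n$ and $b\geq1$ be integers.
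Given $X_1,\dots,X_n$, a \emph{smoothed subsample} $X^*\in\X^m$ with budget $b$ is generated as follows, all draws being independent.
\begin{enumerate}
\item Draw $N$ from the Poisson distribution with mean $n$. Keep each of $X_1,\dots,X_{\min(N,n)}$ with probability $m/n$.
\item Draw $J$ uniformly from $\{0,\dots,b\}$, and add $J$ pseudo-observations with distribution $\mu$.
\item Draw an ordered sample $X^*$ of size $m$ without replacement from the resulting points. If there are fewer than $m$ points, draw $X^*$ from $\mu^{\otimes m}$.
\end{enumerate}
\end{definition}

This scheme does not depend on $P$.
It nevertheless reproduces any given event of the true sampling distribution, with a conditional probability that, on a finite alphabet, does not deteriorate with the sample size.

\begin{theorem}\label{thm:resampling}
Let $\eps=1-m/n$, $k\geq1$ and $b=\lceil103k/\eps\rceil$. Assume either that $P\in\probas_d$, and set $\Lambda=d$, or that $P\in\probas(\mu,K)$, and set $\Lambda=e(1+Km/b)$.
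Let $g:\X^m\to[0,1]$ be measurable, with $\E_P[g(X_1,\dots,X_m)]\geq e^{-k}$.
Then, with probability at least $1-e^{-k}$,
\[
\E\big[g(X^*)\,\big|\,X_1,\dots,X_n\big]\geq(8\Lambda)^{-b}.
\]
\end{theorem}

Both ingredients of the scheme are needed.
Without pseudo-observations, a class missing from the data never appears in $X^*$.
Without deletions, one would have to alter about $\sqrt n$ observations to move the count of a frequent class by one standard deviation.

Theorem~\ref{thm:resampling} is deduced from the following inequality.
It involves no assumption on the functions or on the intensity.

\begin{theorem}\label{thm:rhc}
Let $\lambda$ be a finite measure on $\X$, let $\eps\in(0,1)$ and $A=\lceil20/\eps\rceil$.
Let $U,V,U'$ be independent Poisson processes with intensities $(1-\eps)\lambda$, $\eps\lambda$ and $(1-\eps)\lambda$.
For all measurable functions $f,g$ from configurations to $[0,1]$,
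\begin{equation}\label{eq:rhc}
\E\Big[f(U+V)\max_{W\subset U'}2^{-|W|}g(U+W)\Big]\geq\big(\E[f(U+V)]\;\E[g(U)]\big)^A.
\end{equation}
\end{theorem}

Here $U$ is a random thinning of $U+V$.
If only $W=\varnothing$ were allowed,~\eqref{eq:rhc} would be a reverse hypercontractive inequality of the usual kind.
That inequality is false: take for $f$ the indicator that a set contains no point, and $g=1-f$.
Theorem~\ref{thm:rhc} states that it becomes true once points may be borrowed from an independent sample, at a fixed cost per point.
Both theorems are proved in Section~\ref{sec:proof-rhc}.

\begin{remark}[Other losses]
Consider any learning problem on $[d]$ with a loss in $[0,1]$, and a learner whose risk is at most $r$ with probability at least $e^{-k}$ from $m$ observations.
Run it on $\lceil k(8d)^b\rceil$ independent smoothed subsamples of $2m$ observations.
By Theorem~\ref{thm:resampling}, one of the outputs has risk at most $r$, with probability at least $1-2e^{-k}$.
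Select an output by empirical risk minimization on $m$ further observations.
Bernstein's inequality and a union bound show that its risk is at most $r+C\sqrt{r\eta}+C\eta$, where $\eta=k\log(d)/m$, with probability at least $1-3e^{-k}$.
\end{remark}

\section{Proof of high-probability upper bounds}\label{sec:proof-upper}

We take Theorem~\ref{thm:resampling} for granted in this section.
We first analyze the aggregation and smoothing steps, and then prove Theorems~\ref{thm:main},~\ref{thm:indep} and~\ref{thm:general}.

\subsection{Aggregation}

Let $(q_\vartheta)_{\vartheta\in\Theta}$ be a measurable family of positive, uniformly bounded probability densities, and let $\pi$ be a probability measure on $\Theta$.
Given observations $Z_1,\dots,Z_T$, set $\pi_1=\pi$ and
\begin{equation}\label{eq:aggregate}
\ol q_t=\int q_\vartheta\,\pi_t(\di\vartheta),\qquad
\pi_{t+1}(\di\vartheta)=\frac{q_\vartheta(Z_t)+\ol q_t(Z_t)}{2\,\ol q_t(Z_t)}\,\pi_t(\di\vartheta),\qquad
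\wt q=\frac1T\sum_{t=1}^T\ol q_t.
\end{equation}
Each $\pi_t$ is a probability measure.
This rule and its analysis come from~\cite{hzc}; see also~\cite[Lemma~2]{ratio}.
We give the proof because we need a general prior and a one-sided condition on the ratios.

\begin{lemma}\label{lem:aggregate}
Let $Z_1,\dots,Z_T$ be independent with distribution $P$, and let $L,r\geq0$ and $B\geq1$.
Assume that there is a set $H\subset\Theta$ with $\pi(H)\geq e^{-L}$ such that $\kll{P}{q_\vartheta}\leq r$ and $q_\vartheta\leq e^Bq_{\vartheta'}$ for all $\vartheta\in H$ and $\vartheta'\in\Theta$.
Then, for every $k>0$, with probability at least $1-e^{-k}$,
\[
\kll{P}{\wt q}\leq r+\frac{2L+24Bk}{T}.
\]
\end{lemma}

\begin{proof}
Let $\pi_H$ be $\pi$ conditioned on $H$, and $\phi(y)=\log\{(1+e^y)/2\}$.
For $\vartheta\in H$, put $y_t(\vartheta)=\log\{q_\vartheta(Z_t)/\ol q_t(Z_t)\}\leq B$, and let $\phi_t=\int\phi(y_t(\vartheta))\,\pi_H(\di\vartheta)$.
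By Jensen's inequality,
\[
1\geq\pi_{T+1}(H)=\pi(H)\int\exp\Big(\sum_{t=1}^T\phi(y_t(\vartheta))\Big)\pi_H(\di\vartheta)\geq\exp\Big(-L+\sum_{t=1}^T\phi_t\Big),
\]
so that $\sum_t\phi_t\leq L$.

Let $\Delta_t=\kll{P}{\ol q_t}-r$, which is finite since $\ol q_t\geq e^{-B}q_\vartheta$ for $\vartheta\in H$.
Write $\E_t$ for the expectation given $Z_1,\dots,Z_{t-1}$.
For $\vartheta\in H$, we have $\E_t[y_t(\vartheta)]=\kll{P}{\ol q_t}-\kll{P}{q_\vartheta}\geq\Delta_t$.
With $\theta=1/(12B)$, Jensen's inequality and Lemma~\ref{lem:phi} give
\[
\E_t\big[e^{-\theta\phi_t}\big]\leq\int\E_t\big[1-\theta y_t(\vartheta)/2\big]\,\pi_H(\di\vartheta)\leq1-\theta\Delta_t/2\leq e^{-\theta\Delta_t/2}.
\]
Hence $\exp\{\theta\sum_t(\Delta_t/2-\phi_t)\}$ has expectation at most $1$.
By Markov's inequality, $\sum_t\Delta_t\leq2L+2k/\theta$ with probability at least $1-e^{-k}$.
The claim follows from the convexity of $\kll{P}{\cdot}$.
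\end{proof}

\subsection{Smoothing of the candidates}

Mixing the candidates with the uniform distribution would give a value of $B$ that grows with $\log n$.
To avoid this, we first clip them to confidence intervals.

Let $N_j$ be the number of occurrences of the class $j$ among $X_1,\dots,X_{n_1}$.
For $\kappa\geq1$, denote by $a^\kappa_j=(N_j+\kappa)/(n_1+\kappa d)$ the add-$\kappa$ estimator, and let
\[
I_j=\Big[\frac{(N_j/2-\kappa)_+}{n_1},\ \frac{2(N_j+\kappa)}{n_1}\Big].
\]
For $Q\in\probas_d$, let $q_j'$ be the point of $I_j$ closest to $q_j$, and $q_j''=q_j'+\kappa/(n_1d)$.
We define $S_\kappa(Q)\in\probas_d$ by normalizing the vector $q''$.

\begin{lemma}\label{lem:smooth}
For every sample and every $Q\in\probas_d$, one has, coordinate-wise,
\begin{equation}\label{eq:sandwich}
\frac{a^\kappa}{9d}\leq S_\kappa(Q)\leq9d\,a^\kappa.
\end{equation}
If $\kappa=k+\log(2d)$ with $k\geq1$, then with probability at least $1-e^{-k}$,
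\begin{equation}\label{eq:smooth-cost}
\kll{P}{S_\kappa(Q)}\leq\kll{P}{Q}+\frac{\kappa}{n_1}\qquad\text{for all }Q\in\probas_d.
\end{equation}
\end{lemma}

\begin{proof}
We have $n_1q_j''\leq3(N_j+\kappa)$ and
\[
n_1q_j''\geq(N_j/2-\kappa)_++\frac\kappa d\geq\frac{\max(N_j/2,\kappa)}{d}\geq\frac{N_j+\kappa}{3d}.
\]
Normalizing gives~\eqref{eq:sandwich}.

By the Chernoff bound for the two tails of a binomial variable, $\P_P(D(N_j,n_1p_j)>\kappa)\leq2e^{-\kappa}$.
So with probability at least $1-2de^{-\kappa}=1-e^{-k}$, we have $(\sqrt{N_j}-\sqrt{n_1p_j})^2\leq\kappa$ for all $j$, which implies $p_j\in I_j$.
On this event, $q_j'$ lies between $p_j$ and $q_j$, and therefore $D(p_j,q_j'')\leq D(p_j,q_j)+\kappa/(n_1d)$.
Summing over $j$ and using~\eqref{eq:normalize} proves~\eqref{eq:smooth-cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\paragraph{Construction.}
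Write $\wh P_m=\Phi(X_1,\dots,X_m)$.
Let $T=\lfloor(n-m)/2\rfloor$, $n_1=n-T$ and $\eps_1=1-m/n_1$. Since $n-m\geq2$,
\[
T\geq\eps n/3,\qquad n_1\geq n/2,\qquad\eps_1\geq\eps/2.
\]
For $k\geq1$, set $b_k=\lceil103k/\eps_1\rceil\leq208k/\eps$ and $\kappa_k=k+\log(2d)$.
Let $\pi^{(k)}$ be the conditional law of a smoothed subsample of $X_1,\dots,X_{n_1}$ with size $m$ and budget $b_k$.

Now fix $k=\log(3/\delta)$.
The estimator $\wt P_{n,\delta}$ is the aggregate~\eqref{eq:aggregate}, computed on the last $T$ observations, with
\[
\Theta=[d]^m,\qquad\pi=\pi^{(k)},\qquad q_\vartheta=S_{\kappa_k}(\Phi(\vartheta)).
\]

\paragraph{Analysis.}
Fix $P$, and assume that $r=r_\delta(P,\wh P_m)$ is finite, since otherwise there is nothing to prove.
The set $H=\{\vartheta:\kll{P}{\Phi(\vartheta)}\leq r\}$ satisfies $P^{\otimes m}(H)\geq\delta\geq e^{-k}$.
Apply Theorem~\ref{thm:resampling} to $g=\ind_H$, and apply Lemma~\ref{lem:smooth}.
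With probability at least $1-2e^{-k}$ over the first $n_1$ observations, both~\eqref{eq:smooth-cost} and $\pi(H)\geq e^{-L}$ hold, where
\[
L=b_k\log(8d)\leq832\,k\log(d)/\eps.
\]
By~\eqref{eq:sandwich}, the ratio condition of Lemma~\ref{lem:aggregate} holds with $B=\log(81d^2)\leq9\log d$.
We apply that lemma conditionally on the first $n_1$ observations.
With probability at least $1-3e^{-k}=1-\delta$,
\[
\kll{P}{\wt P_{n,\delta}}\leq r+\frac{\kappa_k}{n_1}+\frac{2L+24Bk}{T}
\leq r+\big\{7+3\,(1664+216)\big\}\frac{k\log d}{\eps^2n}.
\]
Since $k\leq2.1\log(1/\delta)$, this proves~\eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:indep}}\label{sec:proof-indep}

We keep the previous notation, and mix over all integer levels.
Let $\Theta=\{1,2,\dots\}\times[d]^m$, and let $\wt P_n$ be the aggregate~\eqref{eq:aggregate} with
\[
\pi(l,\vartheta)=2^{-l}\pi^{(l)}(\vartheta),\qquad q_{l,\vartheta}=S_{\kappa_l}(\Phi(\vartheta)).
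\]
This estimator does not depend on $\delta$.

Fix $P$ and $\delta$, let $k=\lceil\log(3/\delta)\rceil$, and define $r$ and $H$ as before.
With probability at least $1-2e^{-k}$, the set $\{k\}\times H$ has prior mass at least $2^{-k}(8d)^{-b_k}$, and its candidates have loss at most $r+\kappa_k/n_1$.

It remains to bound the ratios.
For $\kappa\geq1$, we have $a^\kappa\leq\kappa a^1$.
Moreover, $a^\kappa$ is a convex combination of $a^1$ and the uniform distribution, so $a^\kappa\geq a^1/d$.
By~\eqref{eq:sandwich}, for all $l,\vartheta,\vartheta'$,
\[
q_{k,\vartheta}\leq9d\,\kappa_k\,a^1\leq81d^3\kappa_k\,q_{l,\vartheta'}.
\]
Lemma~\ref{lem:aggregate} thus applies with $L\lesssim k\log(d)/\eps$ and $B=\log(81d^3\kappa_k)\lesssim\log d+\log\log(1/\delta)$.
As $k\lesssim\log(1/\delta)$, this gives~\eqref{eq:indep}.
Finally, $r_\delta\leq r_{1/e}$ for $\delta\leq e^{-1}$, and~\eqref{eq:expectation} follows by integrating the tail bound.\qed

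\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof-general}

Let $k=\log(2/\delta)$ and $\tau=\log(1/\delta)/n\leq1$.
We use the construction of Section~\ref{sec:proof-main} with $\Theta=\X^m$, except that $q_\vartheta$ is now the normalization of $\min\{\Phi(\vartheta),K\}+\tau$.

Since the density of $P$ is at most $K$, the properties of $D$ and~\eqref{eq:normalize} give $\kll{P}{q_\vartheta}\leq\kll{P}{\Phi(\vartheta)}+\tau$.
Before normalization, the candidates take values in $[\tau,2K]$.
Hence the ratio condition holds with $B=2\log(2K/\tau)$.

Since $b_k\geq\log(1/\delta)$, the parameter of Theorem~\ref{thm:resampling} satisfies $\Lambda\leq2eK/\tau$.
With probability at least $1-e^{-k}$, we therefore have $\pi(H)\geq e^{-L}$ with $L=b_k\log(16eK/\tau)$.
By Lemma~\ref{lem:aggregate}, with probability at least $1-2e^{-k}=1-\delta$,
\[
\kll{P}{\wt P_{n,\delta}}-r_\delta(P,\wh P_m)\leq\tau+\frac{2L+24Bk}{T}\lesssim\frac{\tau\log(eK/\tau)}{\eps^2}.
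\]
This is the claimed bound.\qed

\section{Proofs of lower bounds and minimax guarantees}

\subsection{Proof of Proposition~\ref{prop:lower}}

Write $P_j=(1-t)e_1+te_j$, so that $P_1=e_1$.
Let $\wh P_m=P_j$ if $j$ is the first class other than $1$ to be observed, and $\wh P_m=P_1$ if there is none.
Under every $P\in\F$, this estimator equals $P$ with probability at least $1-e^{-tm}\geq1-e^{-3/4}\geq1/2$.

For the second claim, we follow~\cite{mourtada}.
Let $Q$ be the value of $\wt P_n$ on the sample $(1,\dots,1)$.
Since $t\leq1/4$, this sample has probability at least $(1-t)^n\geq e^{-2tn}=\sqrt\delta>\delta$ under every $P\in\F$.
It is therefore enough to find $j$ with $\kll{P_j}{Q}\geq t\log(d)/8$.
If $1-q_1\geq t\log(d)/8$, take $j=1$.
Otherwise, some $j\geq2$ satisfies
\[
q_j\leq\frac{t\log d}{8(d-1)}\leq\frac{t}{8\sqrt d},
\]
and then $\kll{P_j}{Q}\geq D(t,q_j)\geq t\log(8\sqrt d)-t\geq t\log(d)/2$.\qed

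\subsection{Proof of Corollaries~\ref{cor:minimax},~\ref{cor:two-sided} and~\ref{cor:converse}}\label{sec:proof-cor}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The bound on $R_n(1-\delta)$ is Theorem~\ref{thm:main}, and the bound on $R_m(\delta)$ is~\eqref{eq:markov}.
For $\ol R_n$, let $m'=\lceil(m+n)/2\rceil\geq n/2$.
Then $m+2\leq m'\leq n-2$, and both $1-m/m'$ and $1-m'/n$ are at least $\eps/3$.
By~\eqref{eq:expectation} and the monotonicity of quantiles,
\[
\ol R_n\leq R_{m'}(1-\delta)+C\,\frac{\log d}{\eps^2n}.
\]
It remains to bound $R_{m'}(1-\delta)$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two-sided}]
The upper bound follows from Corollary~\ref{cor:minimax} with $m=\lceil n/2\rceil$.
Let $\eta=\log(d)\log(1/\delta)/n$.
Proposition~\ref{prop:lower} gives $R_n(1-\delta)\geq\eta/32$.
By Corollary~\ref{cor:minimax}, it follows that $\ol R_{2n}\leq R_n(\delta)+C\eta\lesssim R_n(1-\delta)$.
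\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
Let $k=cm\ol R_{2m}/\log d$. We may assume that $k\geq1$.
If $c$ is small enough, Corollary~\ref{cor:minimax} with $n=2m$ and $\delta=e^{-k}$ gives $R_m(\delta)\geq3\ol R_{2m}/4$.
Hence some $P\in\M$ satisfies $r_\delta(P,\wh P_m)>\ol R_{2m}/2$.
By~\eqref{eq:quantile}, this means that $\P_P(\kll{P}{\wh P_m}\leq\ol R_{2m}/2)<e^{-k}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:resampling} and~\ref{thm:rhc}}\label{sec:proof-rhc}

\subsection{Proof of Theorem~\ref{thm:rhc}}

We reveal the three processes in continuous time, choose the borrowed points greedily, and exhibit a submartingale that interpolates between the two sides of~\eqref{eq:rhc}.
Let $\rho=1-\eps$.
By dominated convergence, we may assume that $f$ and $g$ take values in $[\iota,1]$ for some $\iota>0$.

\paragraph{Interpolation.}
Give each point of $U,V,U'$ an independent arrival time, uniform on $[0,1]$.
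Let $U_t$ and $V_t$ consist of the points of $U$ and $V$ that have arrived by time $t$.
For a deterministic configuration $\xi$, define
\[
F_t(\xi)=\E\big[f\big(\xi+(U-U_t)+(V-V_t)\big)\big],\qquad G_t(\xi)=\E\big[g\big(\xi+(U-U_t)\big)\big].
\]
The configurations added to $\xi$ are Poisson processes with intensities $(1-t)\lambda$ and $(1-t)\rho\lambda$.
Expanding according to their number of points and differentiating the series gives
\begin{equation}\label{eq:backward}
\begin{aligned}
\partial_tF_t(\xi)&=-\int\{F_t(\xi+x)-F_t(\xi)\}\,\lambda(\di x),\\
\partial_tG_t(\xi)&=-\rho\int\{G_t(\xi+x)-G_t(\xi)\}\,\lambda(\di x).
\end{aligned}
\end{equation}

\paragraph{Choice of the borrowed points.}
We construct an increasing family $W_t\subset U'$, starting from $W_0=\varnothing$. Put
\[
u_t(x)=\frac{F_t(U_{t-}+V_{t-}+x)}{F_t(U_{t-}+V_{t-})},\qquad
v_t(x)=\frac{G_t(U_{t-}+W_{t-}+x)}{G_t(U_{t-}+W_{t-})}.
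\]
When a point $x$ of $U'$ arrives at time $t$, it is added to $W_{t-}$ if and only if $v_t(x)^A>2$.
There are finitely many arrivals, at distinct times, so this defines $W_t$.
The processes $u_t(x)$ and $v_t(x)$ are predictable and take values in $[\iota,1/\iota]$.

\paragraph{A submartingale.}
Consider the process
\[
M_t=2^{-|W_t|}\,F_t(U_t+V_t)^A\,G_t(U_t+W_t)^A\in(0,1].
\]
By~\eqref{eq:backward}, its logarithmic derivative between arrivals is
\[
-A\int\{(u_t(x)-1)+\rho\,(v_t(x)-1)\}\,\lambda(\di x).
\]
The arrival of a point $x$ at time $t$ multiplies $M_{t-}$ by
\begin{itemize}
\item $u_t(x)^Av_t(x)^A$ if it belongs to $U$, which happens at rate $\rho\lambda(\di x)$;
\item $u_t(x)^A$ if it belongs to $V$, which happens at rate $\eps\lambda(\di x)$;
\item $\max\{1,v_t(x)^A/2\}$ if it belongs to $U'$, which happens at rate $\rho\lambda(\di x)$.
\end{itemize}
All these quantities are bounded and predictable, so the compensation formula for Poisson processes yields
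\[
\E[M_1]-M_0=\E\int_0^1M_{t-}\int\Psi\big(u_t(x),v_t(x)\big)\,\lambda(\di x)\,\di t,
\]
where
\begin{equation}\label{eq:Psi}
\Psi(u,v)=\rho\{(uv)^A-1\}+\eps(u^A-1)+\rho\,(v^A/2-1)_+-A(u-1)-\rho A(v-1).
\end{equation}
By Lemma~\ref{lem:Psi}, the function $\Psi$ is nonnegative. Hence $\E[M_1]\geq M_0$.

\paragraph{Conclusion.}
The initial value $M_0$ is the right-hand side of~\eqref{eq:rhc}.
Since $f,g\leq1$ and $W_1\subset U'$,
\[
M_1=2^{-|W_1|}f(U+V)^Ag(U+W_1)^A\leq f(U+V)\max_{W\subset U'}2^{-|W|}g(U+W).
\]
Taking expectations completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:resampling}}

\paragraph{Poisson sampling.}
Extend $X=(X_1,\dots,X_n)$ to an infinite i.i.d.\ sequence.
Let $N$ be as in Definition~\ref{def:resample}, and keep each of $X_1,\dots,X_N$ with probability $m/n$.
Let $U$ be the configuration of kept points, and $V$ that of discarded points.
These are independent Poisson processes with intensities $(1-\eps)\lambda$ and $\eps\lambda$, where $\lambda=nP$.
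On the event $\{N\leq n\}$, the configuration $U$ is the result of the first step of Definition~\ref{def:resample}.
Let $U'$ be an independent copy of $U$, and let $W^*$ be the configuration of pseudo-observations.

For a configuration $\zeta$, let $\ol g(\zeta)$ be the mean of $g$ over an ordered sample of size $m$ drawn without replacement from $\zeta$, with $\ol g(\zeta)=0$ if $|\zeta|<m$. Then
\begin{equation}\label{eq:Gamma}
\Gamma(X):=\E[g(X^*)\mid X]\geq\E\big[\ind(N\leq n)\,\ol g(U+W^*)\,\big|\,X\big].
\end{equation}
A Poisson variable with integer mean has this mean as a median~\cite{choi}. Therefore
\begin{equation}\label{eq:median}
\P(N\leq n)\geq\frac12,\qquad\E[\ol g(U)]=\P(|U|\geq m)\,\E_P[g(X_1,\dots,X_m)]\geq\frac{e^{-k}}{2}.
\end{equation}

\paragraph{Guessing the borrowed points.}
We claim that, for every configuration $\zeta$,
\begin{equation}\label{eq:guess}
\E\Big[\max_{W\subset U'}2^{-|W|}\,\ol g(\zeta+W)\Big]\leq2^{-b-1}+(b+1)\Lambda^b\,\E[\ol g(\zeta+W^*)].
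\end{equation}
Let $\gamma_j=\int\ol g(\zeta+x_1+\dots+x_j)\,\mu^{\otimes j}(\di x)$, so that $(b+1)\E[\ol g(\zeta+W^*)]=\sum_{j=0}^b\gamma_j$.
The configurations $W$ with more than $b$ points contribute at most $2^{-b-1}$ to the maximum.
It is thus enough to show, for $j\leq b$, that the maximum of $\ol g(\zeta+W)$ over $W\subset U'$ with $|W|=j$ has expectation at most $\Lambda^b\gamma_j$.

If $\X=[d]$, this maximum is at most the sum over all $j$-tuples of classes, which equals $d^j\gamma_j$.
If $P\in\probas(\mu,K)$, bound it by the sum over the $\binom{|U'|}{j}$ choices of $W$.
Since $\E\binom{|U'|}{j}=m^j/j!$ and $P\leq K\mu$, the expectation of this sum is at most
\[
\frac{(Km)^j}{j!}\,\gamma_j=\Big(\frac{Km}{b}\Big)^j\frac{b^j}{j!}\,\gamma_j\leq\Big(1+\frac{Km}{b}\Big)^be^b\,\gamma_j.
\]
This proves~\eqref{eq:guess} in both cases.

\paragraph{Conclusion.}
Let $E$ be the event that $\Gamma(X)<(8\Lambda)^{-b}$, and define $f$ by
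\[
f(U+V)=\P\big(E\cap\{N\leq n\}\,\big|\,U+V\big).
\]
Since $N$ is independent of $X$, we have $\E[f(U+V)]\geq\P(E)/2$ by~\eqref{eq:median}.
Given $N$ and the whole sequence $(X_i)_{i\geq1}$, the law of $(U,U')$ depends only on $U+V$.
We may therefore replace $f(U+V)$ by the indicator of $E\cap\{N\leq n\}$ on the left-hand side of~\eqref{eq:rhc}.
Applying Theorem~\ref{thm:rhc} to $f$ and $\ol g$, and then~\eqref{eq:guess} and~\eqref{eq:Gamma}, we obtain
\begin{align*}
\Big(\frac{\P(E)\,e^{-k}}{4}\Big)^A
&\leq\E\Big[\ind_E\,\ind(N\leq n)\max_{W\subset U'}2^{-|W|}\,\ol g(U+W)\Big]\\
&\leq2^{-b-1}+(b+1)\Lambda^b\,\E[\ind_E\,\Gamma(X)]
\leq2^{-b-1}+(b+1)8^{-b}\leq2^{-b}.
\end{align*}
Since $A\leq21/\eps$ and $k\geq1$, we have $b\geq103k/\eps\geq2A(1+k/\log2)$.
Equivalently, $2^{-b}\leq(e^{-2k}/4)^A$. Hence $\P(E)\leq e^{-k}$.\qed

\section{Technical lemmata}\label{sec:technical}

\begin{lemma}\label{lem:Psi}
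Let $\eps\in(0,1)$, $\rho=1-\eps$ and $A=\lceil20/\eps\rceil$.
The function $\Psi$ defined in~\eqref{eq:Psi} satisfies $\Psi(u,v)\geq0$ for all $u,v\geq0$.
\end{lemma}

\begin{proof}
For $z\geq0$, let
\[
\chi(z)=z^A-1-A(z-1)=(z-1)^2\sum_{j=0}^{A-2}(A-1-j)z^j\geq0.
\]
We use three lower bounds on $\chi$:
\begin{enumerate}
\item[(a)] $\chi(z)\geq(A-1)(z-1)^2$ for $z\geq0$;
\item[(b)] $\chi(z)\geq\binom A2(z-1)^2$ for $z\geq1$;
\item[(c)] $\chi(1-a)\geq\frac A4\min(Aa^2,a)$ for $0\leq a\leq1$.
\end{enumerate}
The first two are read off the sum.
For (c), if $a\leq1/A$, then $(1-a)^j\geq1-j/A$, so the sum is at least $(A^2-1)/3\geq A^2/4$.
If $a\geq1/A$, the convexity of $\chi$ and $\chi(1)=0$ give $\chi(1-a)\geq Aa\,\chi(1-1/A)\geq Aa/4$.

Rearranging~\eqref{eq:Psi},
\[
\Psi(u,v)=\rho\big\{\chi(uv)+(v^A/2-1)_++A(u-1)(v-1)\big\}+\eps\chi(u).
\]
We may thus assume that $u-1$ and $v-1$ have opposite signs.
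With $a=|u-1|$ and $s=|v-1|$, it is enough to show that one of the three quantities $\chi(uv)$, $\eps\chi(u)$ and $v^A/2-1$ is at least $Aas$.

\smallskip\noindent\emph{Case $u=1+a$, $v=1-s$.}
If $s\leq4a$, then (b) and $\eps(A-1)\geq8$ give $\eps\chi(u)\geq4Aa^2\geq Aas$.
If $s>4a$, then $uv\leq1-s+a\leq1-3s/4$, and (a) gives $\chi(uv)\geq9(A-1)s^2/16\geq As^2/4\geq Aas$.

\smallskip\noindent\emph{Case $u=1-a$, $v=1+s$.}
Here $a\leq1$. If $As\geq5$, then by (b),
\[
\frac{v^A}{2}-1\geq-\frac12+\frac{As}{2}+\frac{(As)^2}{8}\geq As\geq Aas.
\]
If $As<5$ and $s\geq4a$, then $a\leq1/4$ and $uv-1=s-a-as\geq s/2$.
Hence (b) gives $\chi(uv)\geq As^2/4\geq Aas$.
Finally, if $As<5$ and $s<4a$, then $Aas\leq5\min(Aa^2,a)\leq\eps\chi(u)$, by (c) and $\eps A\geq20$.
\end{proof}

\begin{lemma}\label{lem:phi}
Let $B\geq1$, $\theta=1/(12B)$ and $\phi(y)=\log\{(1+e^y)/2\}$.
Then $e^{-\theta\phi(y)}\leq1-\theta y/2$ for all $y\leq B$.
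\end{lemma}

\begin{proof}
Since $\phi\geq-\log2$ and $e^x\leq1+x+x^2$ for $x\leq1$, we have $e^{-\theta\phi}\leq1-\theta\phi+\theta^2\phi^2$.
As $\phi(y)=y/2+\log\cosh(y/2)$, it suffices to check that $\theta\phi(y)^2\leq\log\cosh(y/2)$.
Integrating the inequality $\tanh z\geq z/(1+z)$, valid for $z\geq0$, gives $\log\cosh(y/2)\geq y^2/(8+4|y|)$.
If $|y|\leq B$, this is at least $\theta y^2\geq\theta\phi(y)^2$.
If $y<-B$, it is at least $1/12\geq\theta\phi(y)^2$, since then $|\phi(y)|\leq\log2$.
\end{proof}

\end{document}
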